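# Sharp Rates and Order Thresholds for the Optimal Submanifold in Log-linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The $h$-body approximation of a positive tensor fixes all natural parameters of order above $h$ at a common value $c$, conventionally zero. Zhou and Sugiyama (2025) bounded the values of $c$ that fit at least as well as zero, and concluded that the optimal value vanishes for large tensors. We prove a stronger bound and determine the range of orders in which this conclusion holds. For an $I_1\times\cdots\times I_d$ tensor with bounded entry ratio, every such $c$ is $O(1/M)$, where $M=\prod_j (I_j+1)/2$, provided that $h/d$ stays below $1-2\sqrt2/3$. This removes a logarithm of the tensor size, and the constant $1-2\sqrt2/3$ cannot be increased. The bound has the optimal order for fixed $d$. For binary tensors, which correspond to high-order Boltzmann machines, we find the exact worst-case exponential rate at every limiting ratio $h/d$, with $h\ge3$. The optimal value converges to zero when this ratio is below $0.546\ldots$, and can diverge exponentially above it.

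## 1 INTRODUCTION

Log-linear models describe a positive distribution on a finite set through the interactions among its variables. Their natural parameters are flat coordinates in the sense of information geometry, so fitting a model amounts to a projection in Kullback–Leibler (KL) divergence [Amari, 2016]. Legendre decomposition applies this projection to positive tensors [Sugiyama et al., 2018]. *Many-body approximation* is the case in which the free parameters are those involving at most $h$ modes [Ghalamkari et al., 2023].

The other parameters are usually set to zero. Zhou and Sugiyama [2025] observed that any common value $c$ gives a model of the same dimension, and studied the best value $c_0$. Their main theorem bounds every $c$ that fits at least as well as zero. For a tensor with $\tau$ entries, whose largest and smallest entries have ratio $\kappa$, their bound is at least $\kappa\log\tau/M$, where $M=\prod_j(I_j+1)/2$. We know of no later improvement and no lower bound.

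A small example shows that the order $h$ has to enter the answer. Take a $2\times\cdots\times2$ tensor with $d$ modes. Let an entry be $2$ if an even number of its indices equal $1$, and let it be $1$ otherwise. For $h=d-1$, the only constrained parameter is $\theta_{2,\dots,2}$, the alternating sum of the logarithms of the entries. The fit is therefore exact at
$$c_0=2^{d-1}\log 2 .$$
So $c_0$ diverges although $\kappa=2$. This raises two questions: how fast does $c_0$ decay, and at which order does it stop decaying?

We answer both through the $L^1$ approximation of one explicit function by low-order functions. The duality between such approximation and limited independence is well known [Benjamini et al., 2012], as is the use of Krawtchouk polynomials in related problems on the cube [Kirshner and Samorodnitsky, 2019, Derksen et al., 2024, Ivanisvili et al., 2024]. The quantity we need is the $L^\infty$ norm of a noise operator on a tail space. Dimension-free estimates for such operators on $L^p$, $1<p<\infty$, were given by Eskenazis and Ivanisvili [2020]. Here the dependence on $h/d$ is essential.

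The paper makes three contributions.

- We prove an upper bound for all shapes and all $h<d$. When $h/d$ stays below $\alpha_0=1-2\sqrt2/3$, it is smaller than the earlier bound by a factor of order at least $\log\tau$.
- We prove matching lower bounds. They match up to a constant when the mode sizes grow, and in the exponent when the number of modes grows and $3\le h=o(d)$.
- For binary tensors we obtain the exact exponent at every ratio $h/d$. It shows that the rate $1/M$ ends at $\alpha_0\approx0.057$ and that convergence ends at $\alpha_*\approx0.546$.

## 2 PRELIMINARIES

### 2.1 FORMULATION

Let $\Omega_d=[I_1]\times\cdots\times[I_d]$ with all $I_j\ge2$, and let $\tau=|\Omega_d|$. We write $\mathbb E$ and $\Pr$ for the uniform distribution on $\Omega_d$, and put $\|f\|=\mathbb E|f|$. Orthogonality always refers to $\mathbb E$. A normalized positive tensor $\mathcal Q$ has natural parameters $\theta_v$ defined by
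$$\log\mathcal Q_i=\sum_{v\le i}\theta_v,\qquad i\in\Omega_d,$$
where the order is coordinatewise.

We call a normalized positive input $\hat{\mathcal P}$ *$\kappa$-bounded* if $\max\hat{\mathcal P}\le\kappa\min\hat{\mathcal P}$. This is the assumption of Zhou and Sugiyama, with $\kappa=b/a$ in their notation.

### 2.2 MANY-BODY APPROXIMATION

Throughout, $1\le h<d$, since no parameter is constrained when $h=d$. Let $\mathcal S^c_{\mathcal B_h}$ be the set of normalized positive tensors with $\theta_v=c$ whenever $v$ has more than $h$ indices different from $1$. Let $\mathcal P^{\mathcal B_h,c}$ minimize $D_{\rm KL}(\hat{\mathcal P},\cdot)$ on this set. We call $c$ *improving* if
$$D_{\rm KL}(\hat{\mathcal P},\mathcal P^{\mathcal B_h,c})\le D_{\rm KL}(\hat{\mathcal P},\mathcal P^{\mathcal B_h,0}).$$
The value $c_0=c_0(\hat{\mathcal P})$ that minimizes the left side is improving.

Let $V_h$ be the span of the functions that depend on at most $h$ indices. Define
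$$T(i)=i_1i_2\cdots i_d,\qquad M=\mathbb ET=\prod_{j=1}^d\frac{I_j+1}2,\qquad W_h=V_h\oplus\mathbb RT .$$
The indicators $i\mapsto\mathbf 1\{v\le i\}$ form a basis of the functions on $\Omega_d$, and their sum is $T$. Those for which $v$ has at most $h$ indices different from $1$ span $V_h$. Hence
$$\mathcal Q\in\mathcal S^c_{\mathcal B_h}\iff\log\mathcal Q\in cT+V_h. \tag{1}$$
For $d=2$ and $h=1$, this is the uniform association model of Goodman [1979].

Suppose that $\log\mathcal Q\in W_h$ and that $\mathcal Q$ and $\hat{\mathcal P}$ give the same mean to every function in $W_h$. Then
$$D_{\rm KL}(\hat{\mathcal P},\mathcal R)=D_{\rm KL}(\hat{\mathcal P},\mathcal Q)+D_{\rm KL}(\mathcal Q,\mathcal R)\quad\text{whenever }\log\mathcal R\in W_h. \tag{2}$$
In that case $c_0$ is the coefficient of $T$ in $\log\mathcal Q$.

### 2.3 THE EARLIER BOUND

Theorem 4 of Zhou and Sugiyama [2025] asserts that an improving $c$ satisfies $|c|\le\min_jl_j$. With $\kappa=\max\hat{\mathcal P}/\min\hat{\mathcal P}$ and auxiliary integers $1\le m_j<I_j$, their quantity is
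$$l_j=\frac{2^d\kappa I_j\left(\log\tau+d\log\frac1{\tau\min\hat{\mathcal P}}\right)}{(I_j-m_j)(I_j-m_j+1)\prod_{k\ne j}(1+I_k)}\ \ge\ \frac{\kappa\log\tau}{M}. \tag{3}$$
Their derivation compares two non-nested models by counting free parameters (their Equation (11)). The example in Section 1 shows that the resulting bound cannot hold for every individual order $h$. Our proofs do not use it.

## 3 THEORETICAL ANALYSIS

Fix the shape, $h$ and $\kappa$. Let $R^{\rm opt}$ be the supremum of $|c_0|$ over all $\kappa$-bounded inputs. Let $R^{\rm imp}$ be the supremum of $|c|$ over those inputs and all their improving values. Then $R^{\rm opt}\le R^{\rm imp}$. We bound $R^{\rm imp}$ from above and $R^{\rm opt}$ from below. The proofs are in Appendix B.

The first step replaces the projection by a linear approximation problem. Define
$$\delta_h=\min_{f\in V_h}\|T-f\|=\max\{\mathbb E[gT]:\ |g|\le1,\ g\perp V_h\}, \tag{4}$$
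where the equality is linear programming duality.

**Lemma 1.** *For a $\kappa$-bounded input, every improving $c$ satisfies $|c|\,\delta_h\le(\kappa+1)/e$.*

Let $\Delta_{d,h}\le1$ denote the value of $\delta_h/M$ for the shape $(2,\dots,2)$. The next lemma shows that this shape is the worst one.

**Lemma 2.** *For every shape,*
$$\delta_h\ge\Delta_{d,h}M\qquad\text{and}\qquad\delta_h\ge\prod_{j=1}^d\frac{\lfloor I_j^2/4\rfloor}{I_j}.$$

It remains to estimate $\Delta_{d,h}$. Put $\alpha_0=1-2\sqrt2/3$ and $\beta_0=\alpha_0/2$, and define
$$D(\alpha)=\begin{cases}0,&0\le\alpha\le\alpha_0,\\[4pt] \dfrac\alpha2\log\dfrac{\alpha}{\alpha_0}+\Big(1-\dfrac\alpha2\Big)\log\dfrac{2-\alpha}{2-\alpha_0},&\alpha_0<\alpha\le1.\end{cases}$$
On $[\alpha_0,1]$, this function increases strictly from $0$ to $\log3$.

**Theorem 1.**

1. *For all $h<d$, we have $\Delta_{d,h}\ge3^{-h-1}$.*
2. *If $d\to\infty$ and $\limsup h/d<\alpha_0$, then $\Delta_{d,h}\to1$.*
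3. *For every integer $m$ with $h\le2m<d$,*
$$\Delta_{d,h}\ge\frac1{20d}\binom dm\beta_0^m(1-\beta_0)^{d-m}.$$

*Consequently, $\Delta_{d,h}\ge e^{-dD(\alpha)-o(d)}$ when $d\to\infty$ and $h/d\to\alpha\in[0,1]$.*

Combining these statements gives the improved bound.

**Theorem 2 (Upper Bound).** *For every shape, every $h<d$ and every $\kappa$-bounded input, each improving $c$ satisfies*
$$|c|\le\frac{\kappa+1}{e\,\Delta_{d,h}\,M}\le\frac{3^{h+1}(\kappa+1)}{e\,M}.$$
*For each $\alpha<\alpha_0$ there is a constant $C_\alpha$, depending only on $\alpha$, such that $|c|\le C_\alpha\kappa/M$ whenever $h\le\alpha d$.*

By (3), the ratio of our bound to the earlier one is at most $1/(\Delta_{d,h}\log\tau)$. For fixed $h$, or for $h\le\alpha d$ with $\alpha<\alpha_0$, this ratio tends to zero however the tensor grows. The next theorem shows that Theorem 2 is sharp.

**Theorem 3 (Exact Rates).** *Fix $\kappa>1$, and let $R$ denote either $R^{\rm opt}$ or $R^{\rm imp}$.*

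**(a)** *For every shape,*
$$\frac{\log\kappa}{\tau}\le R\le\frac{2^d3^{h+1}(\kappa+1)}{e\,\tau}.$$
*In particular, $R=\Theta(1/\tau)$ for fixed $d$.*

**(b)** *Let all $I_j$ equal a fixed $n\ge2$. If $d\to\infty$ and $3\le h=o(d)$, then*
$$\frac1d\log R\to-\log\frac{n+1}2 .$$

**(c)** *Let all $I_j=2$. If $d\to\infty$, $3\le h<d$ and $h/d\to\alpha\in[0,1]$, then*
$$\frac1d\log R\to D(\alpha)-\log\frac32 .$$

The exponents do not depend on $\kappa$, so inputs arbitrarily close to uniform already attain them. Let $\alpha_*=0.546\ldots$ be the solution of $D(\alpha)=\log(3/2)$. Part (c) gives the following values.

| $\alpha$ | $[0,\alpha_0]$ | $0.25$ | $0.5$ | $\alpha_*$ | $0.75$ | $1$ |
|---|---|---|---|---|---|---|
| $\lim R^{1/d}$ | $2/3$ | $0.73$ | $0.94$ | $1$ | $1.33$ | $2$ |

**Corollary 4 (Thresholds).** *Fix $\kappa>1$ and $0<\alpha<1$.*

1. *If $\alpha<\alpha_*$, then $R^{\rm imp}\to0$ along every sequence of shapes with $\tau\to\infty$ and $h\le\alpha d$.*
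2. *Let all $I_j=2$ and $h=\lfloor\alpha d\rfloor$. If $\alpha>\alpha_0$, then $MR^{\rm opt}$ grows exponentially in $d$, and the bound $|c|\le\min_jl_j$ fails. If $\alpha>\alpha_*$, then $R^{\rm opt}$ itself grows exponentially.*
3. *If all $I_j\ge5$, then $R^{\rm imp}\to0$ as $\tau\to\infty$, uniformly in $h<d$.*

## 4 SEARCHING FOR EXTREMAL TENSORS

The lower bounds require bounded inputs with large $|c_0|$. We first construct the projection, and then recover an input from its optimality condition. The device is the norm penalty of Ekeland's variational principle [Ekeland, 1974].

### 4.1 OPTIMIZATION PROBLEM

Fix $\kappa>1$, and put $\varepsilon=\frac14\log\kappa$ and $\varepsilon'=e^{-\varepsilon}-e^{-2\varepsilon}$. Given a *target* $L_0\in W_h$, let $q_0$ be $e^{L_0}$ clipped to the interval $[e^{-\varepsilon},e^{\varepsilon}]$. Consider
$$\min_{L\in W_h}\ \mathbb E\big[e^L-q_0-q_0(L-\log q_0)\big]+\varepsilon'\|L-L_0\| . \tag{5}$$
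We measure the clipped part of the target by
$$\Gamma(L_0)=\mathbb E\big[e^{L_0}\mathbf 1\{L_0>\varepsilon\}\big]+\mathbb E\big[|L_0|\mathbf 1\{L_0<-\varepsilon\}\big].$$

**Lemma 3.** *Problem (5) has a unique solution $L$, which satisfies*
$$\|L-L_0\|\le\Gamma(L_0)/\varepsilon',\qquad\mathbb Ee^L\le\sqrt\kappa .$$
*The coefficient of $T$ in $L$ equals $c_0(\hat{\mathcal P})$ for some $\kappa$-bounded input $\hat{\mathcal P}$. If all $I_j$ are equal and $L_0$ is invariant under permutations of the modes, then so is $L$.*

### 4.2 CHOICE OF THE TARGET

We use targets with a negative coefficient of $T$ and very small $\Gamma(L_0)$. For $\alpha>\alpha_0$, the bound on $\|L-L_0\|$ already keeps this coefficient away from zero.

For $\alpha\le\alpha_0$, we choose the low-order part of the target to be large on a rare set, where only the negative multiple of $T$ holds it down. Removing that multiple would violate $\mathbb Ee^L\le\sqrt\kappa$. This choice is suggested by maximum entropy moment problems, where a small mass far from the bulk can carry a moment [Junk, 2000].

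## 5 CONCLUSION

We have shown that improving constraint values are $O(1/M)$ for orders below the fraction $\alpha_0$ of the number of modes. They converge to zero for all shapes below the fraction $\alpha_*$. Binary tensors show that both fractions are exact.

Some finer questions remain. For $d\to\infty$, our lower bounds identify the exponent but not the subexponential factor, and they do not cover $h\in\{1,2\}$. We have not treated convergence at the critical ratio $\alpha_*$, or the exact exponent for non-binary modes when $h$ is proportional to $d$.

---

# Supplementary Material

## A KRAWTCHOUK POLYNOMIALS

In this appendix all $I_j=2$. Put $s_j=2i_j-3\in\{\pm1\}$, and let $K$ be the number of indices equal to $2$. Then $K\sim{\rm Bin}(d,\frac12)$, $T=2^K$ and $M=(3/2)^d$.

Averaging over permutations of the modes does not increase $\|\cdot\|$. It maps $V_h$ onto the space $\Pi_h$ of polynomials in $K$ of degree at most $h$ [Minsky and Papert, 1969]. Thus $\delta_h$ is the distance from $2^K$ to $\Pi_h$.

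### A.1 RECURRENCE AND ASYMPTOTICS

The orthonormal Krawtchouk polynomials are
$$p_m(K)=\binom dm^{-1/2}\sum_{|S|=m}\prod_{j\in S}s_j .$$
This definition gives
$$\mathbb E[p_m(K)v^K]=\binom dm^{1/2}\Big(\frac{v-1}2\Big)^m\Big(\frac{v+1}2\Big)^{d-m} \tag{6}$$
and the recurrence
$$(K-\tfrac d2)p_m=a_{m+1}p_{m+1}+a_mp_{m-1},\qquad a_m=\tfrac12\sqrt{m(d-m+1)} .$$

Write $b(s)=\sqrt{s(1-s)}$, and let $H$ be the binary entropy in nats. The following facts are standard. Part (iii) is an instance of the theorem of Kuijlaars and Van Assche [1999]. We include short proofs.

**Lemma 4.** *Let $1\le m\le d/2$, $d\to\infty$ and $m/d\to\beta\in(0,\frac12]$. Put $b=b(\beta)$.*

**(i)** *The zeros of $p_m$ are real, symmetric about $d/2$, and within distance $(b+o(1))d$ of $d/2$.*

**(ii)** *For each $x>b$ there is $\sigma>0$ such that $\mathbb E[p_m^2\mathbf 1\{|K-\frac d2|\ge xd\}]\le e^{-\sigma d}$ for large $d$.*

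**(iii)** *For each $\eta>0$, the number of zeros in $(\frac d2,\frac d2+\eta d)$ is at least a positive constant times $d$ for large $d$. Moreover, locally uniformly in $x>b$,*
$$\frac1d\log p_m(\tfrac d2+xd)\to G(x):=\int_0^\beta\operatorname{arcosh}\frac{x}{b(s)}\,ds,$$
*and*
$$\frac1d\log|p_m(\tfrac d2+\mathrm i\eta d)|\to\int_0^\beta\operatorname{arsinh}\frac{\eta}{b(s)}\,ds .$$

**(iv)** *For $x>b$, let $u$ be the smaller root of $(1-\beta)u^2-2xu+\beta$. Then $G(x)=\Psi_x(u)-\frac12H(\beta)$, where*
$$\Psi_x(v)=(\tfrac12+x)\log(1+v)+(\tfrac12-x)\log(1-v)-\beta\log v .$$

*Proof.* The zeros, shifted by $-d/2$, are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $a_1,\dots,a_{m-1}$. Its spectrum is symmetric and its norm is at most $2a_m$. This proves (i).

The recurrence gives
$$\mathbb E\big[(K-\tfrac d2)^{2\ell}p_m^2\big]\le\Big(2\max_{k\le m+\ell}a_k\Big)^{2\ell}.$$
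Choose $x'\in(b,x)$. If $\ell=\lfloor\nu d\rfloor$ with $\nu>0$ small, the right side is at most $(x'd)^{2\ell}$. Markov's inequality proves (ii).

For (iii), put mass $1/d$ at $(\xi-\frac d2)/d$ for each zero $\xi$. The odd moments of this measure vanish. Since $a_k/d-b(k/d)/2\to0$ uniformly, counting closed walks in the matrix shows that its moment of order $2r$ tends to
$$\int_0^\beta\binom{2r}r\Big(\frac{b(s)}2\Big)^{2r}ds .$$
The measure therefore converges to the integral over $s\in[0,\beta]$ of the arcsine laws on $[-b(s),b(s)]$. This limit gives positive mass to $(0,\eta)$.

The arcsine law on $[-b(s),b(s)]$ has logarithmic potential $\log|(\zeta+\sqrt{\zeta^2-b(s)^2})/2|$ at points $\zeta$ off its support. The leading coefficient of $p_m$ is $(a_1\cdots a_m)^{-1}$, and $d^{-1}\sum_{k\le m}\log(a_k/d)\to\int_0^\beta\log(b(s)/2)\,ds$. Together with (i), these facts give both limits.

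For (iv), note that
$$\Psi_x'(v)=-\frac{(1-\beta)v^2-2xv+\beta}{v(1-v^2)},\qquad u=\frac{\beta}{x+\sqrt{x^2-b^2}} . \tag{7}$$
Thus $\Psi_x'(u)=0$. At fixed $x$, the derivative of $\Psi_x(u)-\frac12H(\beta)$ with respect to $\beta$ is therefore
$$-\log u-\tfrac12\log\frac{1-\beta}\beta=\operatorname{arcosh}\frac xb .$$
Both sides of (iv) tend to zero as $\beta\to0$, so they agree. □

Let $t=3-2\sqrt2$. This number satisfies
$$\frac{1+t}{1-t}=\sqrt2,\qquad\frac{1+t^2}{(1-t)^2}=\frac32,\qquad\frac{t^2}{1+t^2}=\beta_0,\qquad b(\beta_0)=\frac t{1+t^2}=\frac16 . \tag{8}$$
Define
$$F(x)=(\tfrac12+x)\log2-2G(x),\qquad{\rm kl}(\beta)=\beta\log\frac\beta{\beta_0}+(1-\beta)\log\frac{1-\beta}{1-\beta_0}.$$
By (8), $2\Psi_x(t)=(\frac12+x)\log2+2\log(1-t)-2\beta\log t$. Lemma 4(iv) then gives
$$F(x)=\log\tfrac32-{\rm kl}(\beta)+2\big(\Psi_x(t)-\Psi_x(u)\big). \tag{9}$$

### A.2 A TEST FUNCTION FROM THE TWO PARITY CLASSES

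Assume $1\le m$ and $2m<d$. Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation conditional on $K$ being even and odd, respectively. Since $(-1)^K\perp\Pi_{d-1}$, both agree with $\mathbb E$ on $\Pi_{2m}$.

For $\pi\in\{0,1\}$ define
$$C_\pi(w)=\mathbb E_\pi\frac{p_m(K)}{w-K},\qquad J_\pi(w)=p_m(w)C_\pi(w)=\mathbb E_\pi\frac{p_m(K)^2}{w-K}.$$
The last equality holds because $(p_m(w)-p_m(K))/(w-K)$ has degree less than $m$ in $K$.

For an integer $k$ of parity $\pi$, put $g(k)=J_{1-\pi}(k)$. Integers of opposite parity differ by at least $1$, and $\mathbb E_{1-\pi}p_m^2=1$. Hence $|g|\le1$.

Let $K_0$ and $K_1$ be independent, with the even and odd conditional laws. For every function $\phi$, the definition of $g$ gives
$$2\mathbb E[g\phi]=\mathbb E\left[p_m(K_0)p_m(K_1)\frac{\phi(K_0)-\phi(K_1)}{K_0-K_1}\right]. \tag{10}$$
If $\phi\in\Pi_{2m}$, each monomial of the quotient has degree less than $m$ in one of the two variables. Therefore $g\perp\Pi_{2m}$.

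**Lemma 5.** *The function $g$ satisfies*
$$\mathbb E[gT]\ge\frac M{20d}\binom dm\beta_0^m(1-\beta_0)^{d-m}.$$

*Proof.* Put $A(s)=\mathbb E[p_m2^{sK}]$ and $B(s)=\mathbb E[p_m(-2^s)^K]$. The even and odd conditional means of $p_m2^{sK}$ are $A(s)+B(s)$ and $A(s)-B(s)$. Insert
$$\frac{2^k-2^{k'}}{k-k'}=\log2\int_0^12^{sk+(1-s)k'}ds$$
into (10). The cross terms cancel under $s\mapsto1-s$, so
$$2\mathbb E[gT]=\log2\int_0^1\big(A(s)A(1-s)-B(s)B(1-s)\big)\,ds .$$
By (6), for $0<s\le1$,
$$\frac{|B(s)|}{A(s)}=\Big(\frac{2^s-1}{2^s+1}\Big)^{d-2m}\le\frac13 .$$
The integrand is thus at least $\frac89A(s)A(1-s)\ge0$.

Equation (6) also gives $0\le(\log A)'(s)\le3d$ for $s\ge0.45$. As $d\ge3$, we get $A(s)A(1-s)\ge e^{-3/7}A(\frac12)^2$ for $|s-\frac12|\le1/(7d)$. Hence
$$\mathbb E[gT]\ge\frac{4\log2}9\cdot\frac{2e^{-3/7}}{7d}A(\tfrac12)^2\ge\frac{A(\frac12)^2}{20d}.$$
Finally, (6) and (8) give
$$A(\tfrac12)^2=\binom dm t^{2m}(1-t)^{-2d}=M\binom dm\beta_0^m(1-\beta_0)^{d-m}.\qquad\square$$

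The same function controls the values of a polynomial beyond the zeros of $p_m$.

**Lemma 6.** *Let $m/d\to\beta\in(0,\frac12)$ and $x>b(\beta)$. There is a constant $C$ such that, for large $d$,*
$$|\phi(z)|\le Cd^2p_m(z)^2\|\phi\|$$
*for all $\phi\in\Pi_{2m}$ and all integers $z\in[(\frac12+x)d,\,d]$.*

*Proof.* Let $w$ be complex with $|w-z|=\frac12$. Applying (10) to $k\mapsto1/(w-k)$ gives $2\mathbb E[g/(w-K)]=C_0(w)C_1(w)$. Since $g$ is orthogonal to $(\phi(w)-\phi(K))/(w-K)$, it follows that
$$\phi(w)J_0(w)J_1(w)=2p_m(w)^2\,\mathbb E\frac{g(K)\phi(K)}{w-K}.$$
The right side has modulus at most $4|p_m(w)|^2\|\phi\|$.

For $K\le z-1$ we have $\operatorname{Re}\frac1{w-K}\ge\frac1{d+1/2}$. For $K\ge z$ we have $|w-K|^{-1}\le2$, and $\mathbb E_\pi[p_m^2\mathbf 1\{K\ge z\}]$ is exponentially small by Lemma 4(ii). Therefore $\operatorname{Re}J_\pi(w)\ge1/(2d)$ for large $d$, which gives
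$$|\phi(w)|\le16d^2|p_m(w)|^2\|\phi\| .$$
By Lemma 4(i), every zero of $p_m$ is at distance at least a constant times $d$ from $z$. Hence $|p_m(w)/p_m(z)|=O(1)$. The maximum principle completes the proof. □

### A.3 MOVING THE CENTRAL ZEROS

**Lemma 7.** *In the setting of Lemma 4, fix $x>b$ and put $z=\lfloor(\frac12+x)d\rfloor$. For every $\vartheta>0$ there is $\sigma>0$ with the following property. For large $d$, there is a polynomial $\omega$ of degree $m$, with all zeros real and smaller than $z$, such that*
$$\omega(z)=p_m(z),\qquad\mathbb E\big[\omega^2\mathbf 1\{\omega^2>e^{\vartheta d}\}\big]\le e^{-\sigma d}.$$

*Proof.* Use the centered variable $y=k-d/2$. Up to a constant factor, $p_m$ equals $y^\nu\prod_l(y^2-\xi_l^2)$, with $\nu\in\{0,1\}$ and $\xi_l>0$. Fix $x'\in(b,x)$ and a small $\eta\in(0,b)$. Put $B=\eta d$, $Y=x'd$ and $Z=z-d/2$.

Let $\omega_0$ be obtained from $p_m$ by replacing each $\xi_l<B$ with $B$. For $|y|\ge B$,
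$$\frac{\omega_0}{p_m}=U(y):=\prod_{\xi_l<B}\frac{y^2-B^2}{y^2-\xi_l^2}.$$
Every factor lies in $[0,1)$ and increases strictly with $|y|$. Set $\omega=\omega_0/U(Z)$, so that $\omega(z)=p_m(z)$. We have
$$U(Z)\ge(1-B^2/Z^2)^d\ge e^{-C\eta^2d},$$
where $C$ does not depend on the small parameter $\eta$. We consider three ranges of $y$.

If $|y|\le B$, comparison of the factors gives $|\omega_0|\le|p_m(\frac d2+\mathrm iB)|$. The second integral in Lemma 4(iii) tends to zero with $\eta$. For small $\eta$, we therefore have $\omega^2\le e^{\vartheta d}$ throughout this range, so it contributes nothing.

If $B<|y|\le Y$, then $\omega^2\le p_m^2\,(U(Y)/U(Z))^2$. Each factor of $U(Y)/U(Z)$ is at most $1$. The factors with $\xi_l\le B/2$ are at most a constant smaller than $1$. By Lemma 4(iii), their number is at least a positive constant times $d$. Since $\mathbb Ep_m^2=1$, this range contributes an exponentially small amount.

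If $|y|>Y$, then $\omega^2\le e^{2C\eta^2d}p_m^2$. The exponent in Lemma 4(ii) for $x'$ does not depend on $\eta$. For small $\eta$, this contribution is exponentially small as well. □

## B PROOFS

### Proof of Lemma 1

Put $\hat q=\tau\hat{\mathcal P}$, $a=\min\hat q$ and $L=\log(\tau\mathcal P^{\mathcal B_h,c})$. Then $\mathbb E\hat q=\mathbb Ee^L=1$. The uniform tensor belongs to $\mathcal S^0_{\mathcal B_h}$, so an improving $c$ satisfies
$$\mathbb E[\hat q\log\hat q]-\mathbb E[\hat qL]\le\mathbb E[\hat q\log\hat q].$$
Thus $\mathbb E[\hat qL]\ge0$.

By (1) and (4), there is $g\perp V_h$ with $|g|\le1$ and $\mathbb E[gL]=|c|\delta_h$. The function $q=\hat q+ag$ has mean one and satisfies $0\le q\le a(\kappa+1)$. Gibbs' inequality and $\log v\le v/e$ give
$$a|c|\delta_h\le\mathbb E[qL]\le\mathbb E[q\log q]\le\log\big(a(\kappa+1)\big)\le\frac{a(\kappa+1)}e .\qquad\square$$

### Proof of Lemma 2

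For the binary shape, $T/M=\prod_j(1+s_j/3)$. Write a maximizer in (4) as a multilinear polynomial $g(s_1,\dots,s_d)$. All its monomials have degree greater than $h$. By multilinearity, $|g|\le1$ on $[-1,1]^d$. Also $g(\frac13,\dots,\frac13)=\Delta_{d,h}$.

For a general shape, put $\mu_j=(I_j+1)/2$ and
$$e_j=\mathbb E|i_j-\mu_j|=\frac{\lfloor I_j^2/4\rfloor}{I_j}\ge\frac{\mu_j}3,\qquad\chi_j=\frac{\mu_j}{3e_j}\operatorname{sgn}(i_j-\mu_j).$$
Then $|\chi_j|\le1$, $\mathbb E\chi_j=0$ and $\mathbb E[i_j\chi_j]=\mu_j/3$. The function $g(\chi_1,\dots,\chi_d)$ is therefore admissible in (4), with value $M\Delta_{d,h}$. The function $\prod_j\operatorname{sgn}(i_j-\mu_j)$ is also admissible, with value $\prod_je_j$. □

### Proof of Theorem 1

Part 1 follows by taking $g=s_1\cdots s_{h+1}$ in (4). Part 3 follows from Lemma 5, because the function $g$ of Section A.2 satisfies $|g|\le1$ and $g\perp\Pi_h$.

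For part 2, choose $\beta\in(0,\beta_0)$ such that $m=\lfloor\beta d\rfloor$ satisfies $h\le2m$ for large $d$. By (8), we can choose $x$ with $b(\beta)<x<\frac16$. Let $E$ be the event $K\ge(\frac12+x)d$.

Lemmas 6 and 4(ii) give $\mathbb E[|\phi|\mathbf 1_E]\le\frac12\|\phi\|$ for all $\phi\in\Pi_h$ and large $d$. Consequently,
$$\|T-\phi\|\ge\mathbb E[(T-|\phi|)\mathbf 1_E]+\mathbb E[(|\phi|-T)\mathbf 1_{E^c}]\ge M-2\mathbb E[T\mathbf 1_{E^c}].$$
Under the density $T/M$, the variable $K$ has law ${\rm Bin}(d,\frac23)$. Since $\frac12+x<\frac23$, the last expectation is $o(M)$.

The final assertion follows from part 2 when $\alpha<\alpha_0$. For $\alpha_0\le\alpha<1$, use part 3 with $m=\lceil h/2\rceil$ and Stirling's formula, noting that $D(\alpha)={\rm kl}(\alpha/2)$. For $\alpha=1$, use part 1 and $D(1)=\log3$. □

### Proof of Theorem 2

The displayed bounds follow from Lemmas 1 and 2 and Theorem 1(1). The quantity $\Delta_{d,h}$ is positive and nonincreasing in $h$. By Theorem 1(2), its infimum over all pairs with $h\le\alpha d$ is positive when $\alpha<\alpha_0$. □

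### Proof of Lemma 3

The first term in (5) is nonnegative and strictly convex, and the second is convex and coercive. A unique minimizer $L$ therefore exists. Uniqueness implies the symmetry assertion.

Evaluate the integrand of the first term at $L_0$. It vanishes where $|L_0|\le\varepsilon$. It is at most $e^{L_0}$ where $L_0>\varepsilon$, and at most $|L_0|$ where $L_0<-\varepsilon$. Comparing the objective at $L$ and at $L_0$ gives $\varepsilon'\|L-L_0\|\le\Gamma(L_0)$.

The subgradient condition gives a function $g$ with $|g|\le1$ such that
$$e^L-q_0+\varepsilon'g\perp W_h .$$
The function $q=q_0-\varepsilon'g$ takes values in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Its normalization $\hat{\mathcal P}$ is thus $\kappa$-bounded. Since $W_h$ contains the constants, $\mathbb Ee^L=\mathbb Eq\le\sqrt\kappa$. The normalizations of $e^L$ and $q$ have the same means on $W_h$, so (2) identifies $c_0(\hat{\mathcal P})$ with the coefficient of $T$ in $L$. □

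### Proof of Theorem 3

All upper bounds follow from Theorems 1 and 2, using $M\ge\tau/2^d$ in part (a). We prove the lower bounds for $R^{\rm opt}$. In parts (b) and (c), inequalities are understood for sufficiently large $d$.

#### Part (a)

Take $\hat{\mathcal P}\propto e^{cT}$ with $c=(\log\kappa)/\tau$. This input is $\kappa$-bounded and is fitted exactly at $c_0=c$.

#### Part (b)

Let $X$ be uniform on $[n]$. Put $\mu=\mathbb E\log X$ and $\Lambda(s)=\log\mathbb EX^s-s\mu$, and let $\Lambda^*$ be the Legendre transform of $\Lambda$. Define
$$y=\frac1d\sum_j(\log i_j-\mu),\qquad y_0=\Lambda(1)>0 .$$
Then $T=e^{d(\mu+y)}$ and $M=e^{d(\mu+y_0)}$.

We use three standard estimates [Dembo and Zeitouni, 1998, Chapter 2]:

- Chernoff's bound: $\Pr(y\ge v)\le e^{-d\Lambda^*(v)}$ for $v>0$, and likewise for the lower tail.
- Hoeffding's bound: $\Lambda^*(v)\ge2v^2/(\log n)^2$.
- Cramér's lower bound: $\liminf d^{-1}\log\Pr(y\in O)\ge-\inf_O\Lambda^*$ for open sets $O$.

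**Step 1. We have $y_0<\Lambda'(\frac23)$, and $\Lambda^*(v)/v^3$ decreases strictly on $(0,\Lambda'(\frac23)]$.**

We first show that
$$-3\Lambda''(s)\le\Lambda'''(s)\le\Lambda''(s)\qquad(s\ge0). \tag{11}$$
Give $X$ the law proportional to $k^s$, denoted by a subscript $s$. Let $Y=\log X$ have mean $\bar Y$ under this law. Then $\Lambda''(s)$ and $\Lambda'''(s)$ are its second and third central moments. Since $\bar Y\ge\mu\ge\log n-1$, we have $Y-\bar Y\le1$. This proves the upper bound in (11).

For the lower bound, let $0<v\le\log n$. The event $Y<v$ has the form $X\le k$, with $e^v\le k+1$. Weighting by an increasing function lowers the mean of a decreasing one, so
$$\mathbb E_s[v-Y\mid Y<v]\le\frac1k\log\frac{(k+1)^k}{k!}=\frac1k\sum_{j=1}^kj\log\Big(1+\frac1j\Big)\le1 .$$
Thus $\mathbb E_s(v-Y)_+\le\Pr_s(Y<v)$, which also holds trivially for $v\le0$. Integrating twice up to $\bar Y$ gives $\mathbb E_s(\bar Y-Y)_+^3\le3\,\mathbb E_s(\bar Y-Y)_+^2$. This proves (11).

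By (11), $e^{-s}\Lambda''(s)$ is nonincreasing. Therefore
$$\Lambda'(\tfrac23)-\Lambda(1)=\int_0^{2/3}r\Lambda''(r)\,dr-\int_{2/3}^1(1-r)\Lambda''(r)\,dr\ge e^{-2/3}\Lambda''(\tfrac23)\,\frac{4-e}{18}>0 .$$
Also, $e^{3s}\Lambda''(s)$ is nondecreasing. For $v=\Lambda'(s)$, this gives
$$\begin{aligned}3\Lambda^*(v)-v(\Lambda^*)'(v)&=\int_0^s(3r-s)\Lambda''(r)\,dr\\&\ge e^s\Lambda''(\tfrac s3)\int_0^s(3r-s)e^{-3r}dr\\&=\tfrac13e^s\Lambda''(\tfrac s3)\big(1-s-(1+2s)e^{-3s}\big).\end{aligned}$$
The last factor has the sign of $3s+\log\frac{1-s}{1+2s}$. This function vanishes at $0$, increases up to $s=\frac12$, and then decreases to $2-\log7>0$ at $s=\frac23$. It is thus positive on $(0,\frac23]$, which completes Step 1.

**Step 2. The target.**

Fix $y_0<y_1<y_2<y_3<\Lambda'(\frac23)$. By Step 1, there is a constant $a$ with
$$\frac{\Lambda^*(y_2)}{y_2^3}<a<\frac{\Lambda^*(y_1)}{y_1^3}.$$
Let $\ell\ge3$ be the largest odd integer not exceeding $h$. Define
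$$f=ady_1^3\Big(\frac y{y_1}\Big)^\ell\in V_h,\qquad\lambda=e^{-d(\mu+y_1)}\max|f|,\qquad L_0=f-\lambda T .$$
Note that $1\le\max|f|\le de^{O(h)}$.

We have $L_0\le0$ when $y\le0$ or $y\ge y_1$. For $0<y<y_1$, Step 1 gives
$$L_0\le ady^3\le\rho\,d\Lambda^*(y),\qquad\rho=\frac{ay_1^3}{\Lambda^*(y_1)}<1 .$$
Choose $c_1\in(0,y_1/2)$ with $ac_1^3\le\varepsilon/2$, and put $v_d=c_1d^{-1/\ell}$. If $|y|\le v_d$, then $|f|\le ac_1^3$ and $\lambda T\le e^{-dy_1/2}\max|f|=o(1)$. So $|L_0|\le\varepsilon$ there. It follows that
$$\Gamma(L_0)\le\mathbb E\big[e^{\rho d\Lambda^*(y)}\mathbf 1\{y>v_d\}\big]+\max|f|\cdot\Pr(|y|>v_d)+\lambda M .$$
Integrating Chernoff's bound shows that the first term is at most $(1-\rho)^{-1}e^{-(1-\rho)d\Lambda^*(v_d)}$. Also $\lambda M=e^{-d(y_1-y_0)}\max|f|$. With Hoeffding's bound, we obtain a constant $c_2>0$ such that
$$\Gamma(L_0)+\lambda M\le de^{O(h)}\exp\big(-c_2d^{1-2/\ell}\big). \tag{12}$$

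**Step 3. The coefficient of $T$.**

Take $L$ and $c_0$ from Lemma 3. Suppose that $|c_0|\le e^{-d(\mu+y_3)}$, so that in particular $|c_0|\le\lambda$. Write $L=c_0T+f+\phi$ with $\phi\in V_h$. Then
$$\|\phi\|\le\Gamma(L_0)/\varepsilon'+2\lambda M .$$

The space $V_h$ is invariant under permutations of the values of each index. Its reproducing kernel therefore has constant diagonal $N=\dim V_h\le(end/h)^h$, and is bounded by $N$ in absolute value. Hence $\max|\phi|\le N\|\phi\|$.

Next, $\log N+\log d+h=o(d^{1-2/\ell})$. Indeed, for $h\le d^{1/4}$ the left side is $O(d^{1/4}\log d)$, while $d^{1-2/\ell}\ge d^{1/3}$. For $h>d^{1/4}$ the left side is $o(d)$, while $d^{1-2/\ell}\sim d$. So (12) gives $\max|\phi|=o(1)$.

On the event $y_2<y<y_3$, we have $|c_0|T\le1$, and thus $L\ge ady_2^3-2$. Cramér's bound gives
$$\mathbb Ee^L\ge\exp\big(d(ay_2^3-\Lambda^*(y_2))-o(d)\big)\to\infty .$$
This contradicts Lemma 3. Hence $R^{\rm opt}\ge e^{-d(\mu+y_3)}$. Since $y_3$ can be arbitrarily close to $y_0$, part (b) follows.

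#### Part (c)

The case $\alpha=0$ is part (b) with $n=2$. Assume $\alpha>0$. Put $m=\lfloor(h-1)/2\rfloor$, $\beta=\alpha/2$ and $b=b(\beta)$.

**Step 1. The target.**

Fix $\vartheta>0$ and $x\in(b,\frac32]$, to be chosen below. Put
$$z=\lfloor(\tfrac12+x)d\rfloor,\qquad A=\frac{2^z}{p_m(z)^2}=e^{dF(x)+o(d)},\qquad\lambda=\frac{e^{-2\vartheta d}}A .$$
Take $\omega$ from Lemma 7, and let $\tilde\omega(k)=(k-z)\omega(k)$. Let $f$ be the Hermite interpolant of $2^k$ at the $2m+2$ zeros of $\tilde\omega^2$, counted with multiplicity. Then $f\in\Pi_{2m+1}\subseteq\Pi_h$. Put $r(k)=2^k-f(k)$, so that $r(z)=0$.

All derivatives of $2^k$ are positive. By the divided-difference form of the remainder, $r/\tilde\omega^2$ extends to a positive increasing function. In particular, $r\ge0$. By Newton's form of the interpolant, $f(k)\ge0$ for $k\ge z$, so $r(k)\le2^k$ there. For $0\le k\le z$, comparison with the point $z+1$ and the bound $z\le2d$ give
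$$r(k)\le2^{z+1}\frac{\tilde\omega(k)^2}{\tilde\omega(z+1)^2}\le8d^2A\,\omega(k)^2 .$$

Let $L_0=-\lambda r\le0$. Where $K\le z$ and $\omega^2\le e^{\vartheta d}$, we have $|L_0|\le8d^2e^{-\vartheta d}\le\varepsilon$. Lemma 7 therefore gives
$$\Gamma(L_0)\le8d^2\lambda Ae^{-\sigma d}+\lambda\,\mathbb E[T\mathbf 1\{K>z\}] .$$
In both cases below we check that
$$A^{-1}\,\mathbb E[T\mathbf 1\{K>z\}]\ \text{ is exponentially small.} \tag{13}$$
Given (13), the solution $L$ of Lemma 3 satisfies, for some $\sigma'>0$,
$$\|L-L_0\|\le\lambda Ae^{-\sigma'd},\qquad L-L_0=\gamma T+\phi,\qquad\gamma=c_0+\lambda,\qquad\phi\in\Pi_h . \tag{14}$$
We show that $\gamma<\lambda/2$, which implies $|c_0|\ge\lambda/2$.

**Step 2. The case $\beta>\beta_0$.**

Choose
$$x=\frac{(1-\beta)t^2+\beta}{2t}.$$
The arithmetic–geometric mean inequality and (8) give $\frac16<b<x\le\frac32$. The number $t$ is a root of the quadratic in Lemma 4(iv). It is the smaller root, because $t^2<\beta/(1-\beta)$. Hence (9) gives
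$$F(x)=\log\tfrac32-D(\alpha).$$

If $z\ge d$, then (13) is trivial. Otherwise, $2^k\Pr(K=k)$ decreases for $k\ge z$, since $z\ge2d/3$. Thus
$$\mathbb E[T\mathbf 1\{K>z\}]\le d\,2^z\Pr(K=z)=dA\,p_m(z)^2\Pr(K=z),$$
and (13) follows from Lemma 4(ii).

Theorem 1 gives $\delta_h\ge Ae^{-o(d)}$. By (14) and the definition of $\delta_h$,
$$|\gamma|\le\|L-L_0\|/\delta_h=o(\lambda).$$
Therefore
$$R^{\rm opt}\ge\frac\lambda2=\exp\Big(d\big(D(\alpha)-\log\tfrac32-2\vartheta\big)-o(d)\Big).$$
Letting $\vartheta\to0$ proves this case.

**Step 3. The case $0<\beta\le\beta_0$.**

The function $F$ extends continuously to $x=b$. There $u=\sqrt{\beta/(1-\beta)}\le t$, and $\Psi_b$ is nonincreasing by (7). So (9) gives $F(b)\le\log\frac32$. At the other end, $p_m(d)^2=\binom dm$ gives
$$F(\tfrac12)=\log2-H(\beta)\ge\log2-H(\beta_0)>\log\tfrac32+0.1 .$$
Fix $0<\vartheta<\min\{0.1,G(b)\}$, which is possible because $G(b)>0$. Choose $x\in(b,\frac12)$ with $F(x)=\log\frac32+\vartheta$. Then $z\le d$ and $A=Me^{\vartheta d+o(d)}$, so (13) holds.

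Suppose that $\gamma\ge\lambda/2$. By (14),
$$\|\phi\|\le\gamma\big(M+2Ae^{-\sigma'd}\big)\le\gamma Ae^{-\sigma''d}$$
for some $\sigma''>0$. Apply Lemma 6 with $\lceil h/2\rceil$ in place of $m$ and a threshold in $(b,x)$. Together with Lemma 4(iii), it gives
$$|\phi(z)|\le e^{2dG(x)+o(d)}\|\phi\|=e^{o(d)}\frac{2^z}A\|\phi\|\le\frac{\gamma2^z}2 .$$
Since $L_0(z)=0$, we obtain
$$L(z)\ge\frac{\lambda2^z}4=\exp\big(2d(G(x)-\vartheta)+o(d)\big).$$
This grows exponentially, because $G(x)\ge G(b)>\vartheta$. However, $\mathbb Ee^L\le\sqrt\kappa$ forces $L(z)\le\log(2^d\sqrt\kappa)$. This contradiction shows that $\gamma<\lambda/2$. Hence
$$R^{\rm opt}\ge\frac\lambda2=\exp\Big(-d\big(\log\tfrac32+3\vartheta\big)-o(d)\Big).$$
Letting $\vartheta\to0$ completes the proof. □

### Proof of Corollary 4

For part 1, it suffices to consider subsequences on which $d$ is bounded or tends to infinity. In the first case, Theorem 3(a) applies. In the second, Theorem 1 gives
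$$\Delta_{d,h}M\ge\Delta_{d,\lfloor\alpha d\rfloor}\Big(\frac32\Big)^d\ge\exp\Big(d\big(\log\tfrac32-D(\alpha)\big)-o(d)\Big)\to\infty,$$
and Theorem 2 applies.

Part 2 follows from Theorem 3(c), because (3) gives $l_j=O(d/M)$ for binary tensors with bounded $\kappa$.

For part 3, every $I\ge5$ satisfies $\lfloor I^2/4\rfloor/I\ge6I/25\ge I^{1/10}$. Lemmas 1 and 2 then give $R^{\rm imp}\le(\kappa+1)\tau^{-1/10}/e$. □
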